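\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\medskip\noindent\textbf{Proof}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\noindent{\large\textbf{A SHARP LINEAR INNER BOUND ON THE JOINT RANGE\\ OF R\'ENYI ENTROPIES}}

\bigskip

{\small The R\'enyi entropies of a distribution on $n$ points satisfy linear inequalities that express the log-convexity of power sums and the monotonicity of norms. We prove a converse for any finite set of positive real orders different from $1$. If prescribed values satisfy these inequalities, written for the logarithms of the power sums, with a margin of $\log(7/3)$, then some distribution on $n$ points has exactly these entropies. The margin depends neither on $n$ nor on the number or position of the orders, and examples with three orders show that no smaller margin has this property. For the orders $2,\dots,m$ with $m\ge3$, the least margin that works for all $n$ is $\log\bigl(2\cos\frac{\pi}{2\lceil m/2\rceil+1}\bigr)$.

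\smallskip\noindent\textit{Keywords:} R\'enyi entropies, joint range, Lyapunov's inequality, moment problem.}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{INTRODUCTION}

A probability vector $P=(p_1,\dots,p_n)$ has R\'enyi entropies
\[
H_\alpha(P)=\frac1{1-\alpha}\log\sum_i p_i^\alpha .
\]
Logarithms are natural, and by an \emph{order} we mean a real number $\alpha>0$ with $\alpha\ne1$. For a finite non-empty set $A$ of orders, the \emph{joint range} $R_n(A)\subseteq\mathbb R^A$ consists of the points $(H_\alpha(P))_{\alpha\in A}$, where $P$ runs through the probability vectors of length $n$.

Tight bounds between two entropies were found in \cite{HT,BS,SI}, and the use of measured entropies of integer order to estimate others is discussed in \cite{Z}. Harremo\"es \cite{H} determined the joint range of two and of three R\'enyi entropies and indicated how to continue to any number. He parametrized the boundary by mixtures of uniform distributions, and pointed out that this does not in general lead to explicit formulas for the bounds. In the language of power sums, the boundary for any number of exponents goes back to Ursell \cite{U}. For consecutive integer exponents it has the combinatorial structure of a cyclic polytope \cite{ABDR1}.

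An explicit outer bound is classical. Let $0=t_0<t_1<\dots<t_m$ be the elements of $A\cup\{0,1\}$, so that $m=|A|+1$. Given $n$ and $h\in\mathbb R^A$, put
\begin{equation}\label{F}
F_0=n,\qquad F_j=1\ \text{ if }t_j=1,\qquad F_j=\exp\bigl((1-t_j)h_{t_j}\bigr)\ \text{ if }t_j\in A .
\end{equation}
Put $\lambda_j=(t_{j+1}-t_j)/(t_{j+1}-t_{j-1})$. For $C,D\ge1$ let $\Pi_n(A;C,D)$ be the set of $h$ for which
\begin{align}
F_{j-1}^{\lambda_j}F_{j+1}^{1-\lambda_j}&\ge C\,F_j\qquad(1\le j\le m-1),\label{L}\\
F_{m-1}&\ge D\,F_m^{\,t_{m-1}/t_m}.\label{N}
\end{align}
After taking logarithms these inequalities are linear in $h$ and $\log n$, with \emph{margins} $\log C$ and $\log D$. Thus $\Pi_n(A;C,D)$ is a polyhedron. Lyapunov's inequality and the monotonicity of $\ell^t$-norms \cite[Sections 2.9 and 2.10]{HLP} give the following theorem.

\begin{theorem}\label{outer}
For all $n$ and $A$ we have $R_n(A)\subseteq\Pi_n(A;1,1)$.
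\end{theorem}

We ask how much the exact bounds of \cite{H}, and their extensions to more orders, can add to Theorem \ref{outer}. Our main result is that
\begin{equation}\label{main}
\Pi_n\bigl(A;\tfrac73,\tfrac73\bigr)\subseteq R_n(A)\qquad\text{for all $n$ and $A$.}
\end{equation}
So however many orders are used, the exact bounds can only exclude a point at which some classical inequality has a margin below $\log(7/3)$, about $1.22$ bits. The constant $7/3$ is best possible already for sets of three orders. Theorem \ref{general} determines all pairs $(C,D)$ that can be used in \eqref{main}, and Theorem \ref{integer} gives the best common value $C=D$ for $A=\{2,\dots,m\}$, $m\ge3$. For given $A$ the inner polyhedron is non-empty only when $n$ is large enough; see Section \ref{disc}.

Two earlier lines of work are close to this. Acevedo, Blekherman, Debus and Riener \cite[Theorem 4.5]{ABDR2} proved, for consecutive integer exponents and unrestricted $n$, that the classical inequalities describe the tropicalization of the range of the power sums. That is a statement about the limit under rescaling of the logarithms, and it does not provide a margin. Conditions with a margin go back to Hutchinson \cite{Hu} and are known in the classical moment problem. Improving on \cite{BiS}, see also \cite{Bi}, Katkova and Vishnyakova \cite{KV} showed that a positive sequence with $s_{j-1}s_{j+1}\ge4s_j^2$ is a moment sequence and that $4$ is optimal. There the exponents are consecutive integers and the measure may have arbitrary weights. Here the exponents are arbitrary and the measure must consist of $n$ atoms of weight one. This last requirement is what raises the constant from $\sqrt4=2$ to $7/3$.

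\section{REDUCTION TO ALTERNATING BOUNDS}

For a vector $x$ with non-negative entries put $Z_x(t)=\sum_{i:\,x_i>0}x_i^t$, $t\ge0$. Let $0=t_0<\dots<t_m$, where $m\ge2$, and let $F_0,\dots,F_m$ be positive numbers with $F_0=n$ an integer. We call $F$ \emph{realizable} if some $x\in[0,\infty)^n$ has $Z_x(t_j)=F_j$ for $1\le j\le m$. For the sequence \eqref{F} this means that $h\in R_n(A)$.

Realizability and the inequalities \eqref{L} and \eqref{N} are unchanged if all exponents are multiplied by a positive constant, or if $F_j$ is replaced by $c^{t_j}F_j$ with $c>0$. These operations bring any sequence to the form \eqref{F} with $t_1=1$. We may therefore work with sequences that are not normalized.

We use two classical facts about real exponents $\beta_1<\dots<\beta_k$ \cite[Part V, Chapter 1]{PS}. The first is Descartes' rule: the number of positive zeros of a non-zero sum $\sum c_j\xi^{\beta_j}$, counted with multiplicity, is at most the number of sign changes of its coefficients. The second, which is also the basis of \cite{H}, is that the generalized Vandermonde determinant $\det(\xi_\ell^{\beta_j})$ is positive for $0<\xi_1<\dots<\xi_k$.

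The next lemma allows us to replace equations by inequalities. It is an analogue for vectors of Markov's theorem on moments of measures \cite[Chapter XV]{G}.

\begin{lemma}\label{alt}
Assume that $x,y\in[0,\infty)^n$ satisfy
\[
(-1)^jZ_y(t_j)\le(-1)^jF_j\le(-1)^jZ_x(t_j)\qquad(1\le j\le m).
\]
Then $F$ is realizable.
\end{lemma}

\begin{pf}
Let $Y$ be the set of $z\in[0,\infty)^n$ with $(-1)^jZ_z(t_j)\le(-1)^jF_j$ for $1\le j\le m$. It is closed, invariant under permutations, and contains $y$. Arrange $x$ in non-decreasing order and let $z\in Y$ be nearest to $x$ in the Euclidean norm. By the rearrangement inequality we may take $z$ non-decreasing too. Suppose that $Z_z(t_k)\ne F_k$ for some $k\ge1$. Then $z\ne x$. We shall find a point of $Y$ nearer to $x$.

For each $i$ with $x_i\ne z_i$ let $I_i$ be the open interval between $z_i$ and $x_i$. Divide these indices into maximal runs on which $x_i-z_i$ has constant sign. Number the runs consecutively from $r_0$ to $r$, where $r_0\in\{0,1\}$ is chosen so that run $\ell$ has sign $(-1)^\ell$. Since both vectors are ordered, the intervals of run $\ell$ lie to the left of those of run $\ell+1$.

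We claim that $r\ge m$. Otherwise choose $r-r_0$ points that separate consecutive runs, and a non-zero sum $q(\xi)=\sum_{j=r_0+1}^{r+1}c_j\xi^{t_j-1}$ that vanishes at them. By Descartes' rule these zeros are simple, there are no other positive zeros, and the coefficients alternate. We may assume that $(-1)^jc_j<0$. Then $q$ has sign $(-1)^{r_0}$ near $0$, and hence sign $(-1)^\ell$ on the intervals of run $\ell$. This gives the contradiction
\[
0<\sum_i\int_{z_i}^{x_i}q(\xi)\,d\xi=\sum_j\frac{c_j}{t_j}\bigl(Z_x(t_j)-Z_z(t_j)\bigr)\le0 .
\]

Choose an index $i_\ell$ in run $\ell$ for $1\le\ell\le m$. Replace $z_{i_\ell}$ by a variable $\xi_\ell\in I_{i_\ell}$ and keep the other entries of $z$. In the open box $I_{i_1}\times\dots\times I_{i_m}$ we have $0<\xi_1<\dots<\xi_m$. The Jacobian matrix $V=(t_j\xi_\ell^{t_j-1})_{j,\ell}$ of the $m$ power sums therefore has only positive minors, so $(V^{-1})_{\ell k}$ has sign $(-1)^{\ell+k}$. Along a solution of
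\[
\dot\xi_\ell=(-1)^k(V^{-1})_{\ell k}\qquad(1\le\ell\le m)
\]
each $\xi_\ell$ moves monotonically towards $x_{i_\ell}$. The power sum of exponent $t_k$ changes at unit speed, and the other $m-1$ power sums are constant. The power sums are bounded on the box, so in finite time the solution tends to a boundary point, and there $\xi_\ell=x_{i_\ell}$ for some $\ell$.

Let $0<\delta<\min_\ell|x_{i_\ell}-z_{i_\ell}|$. A solution that starts near $z$ passes through a point at distance $\delta$ from $z$. Let the starting point tend to $z$ and take a limit point $z'$ of these points. Then $\|z'-z\|=\delta$, each $z_i'$ lies between $z_i$ and $x_i$, and $Z_{z'}(t_j)=Z_z(t_j)$ for $1\le j\le m$, $j\ne k$. The $k$th inequality defining $Y$ is strict at $z$, so $z'\in Y$ if $\delta$ is small. But $z'$ is strictly nearer to $x$ than $z$ is.
\end{pf}

\section{CONSTRUCTION FROM UNIFORM BLOCKS}\label{blocks}

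We now construct the two vectors needed in Lemma \ref{alt}. Assume that \eqref{L} and \eqref{N} hold with $C,D>1$, and put
\[
b_j=(F_j/F_{j-1})^{1/(t_j-t_{j-1})}\qquad(1\le j\le m).
\]
By \eqref{L} we have $b_1<\dots<b_m$. Let
\[
a_m=F_m^{1/t_m},\qquad a_{m-1}=b_m,\qquad a_j\in[b_j,b_{j+1}]\quad(1\le j\le m-2),
\]
where $a_1,\dots,a_{m-2}$ will be chosen later. Define
\[
N_j=F_ja_j^{-t_j},\qquad E_j(t)=N_ja_j^t,\qquad e_j(i)=E_j(t_i)/F_i .
\]
One may think of $E_j$ as the power sum of a block of $N_j$ entries equal to $a_j$, although $N_j$ need not be an integer. Inequality \eqref{N} says that $(a_m/b_m)^{t_m-t_{m-1}}\ge D$. Hence $a_m>b_m$ and
\begin{equation}\label{top}
e_m(m-1)\le1/D,\qquad N_m=1,\qquad N_{m-1}=(a_m/b_m)^{t_m}\ge D .
\end{equation}
We also have
\begin{equation}\label{decay}
e_j(j)=1,\qquad e_j(i)/e_j(i-1)=(a_j/b_i)^{t_i-t_{i-1}}.
\end{equation}
Thus $e_j(i)$ does not increase when $i$ moves away from $j$, and it decreases strictly after the first step.

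Sums of such tangent exponentials are a familiar means of imitating a log-convex function \cite{EK}. Below they are weighted as in the construction of an equilibrium potential, and \eqref{maxp} is the usual argument for the weak maximum principle on the line. The constants in our theorems then depend on how the blocks are rounded to a vector.

\begin{lemma}\label{con}
Let $\tau\in\{m-1,m\}$ and $J=\{\tau,\tau-2,\dots\}\cap\{1,\dots,m\}$. Assume that $e_j(i)<1/2$ for all distinct $i,j\in J$. Then there is a finite non-negative vector $x$ with the following properties.
\begin{enumerate}
\item[(i)] $Z_x(t_j)\ge F_j$ for $j\in J$. If $\tau=m-1$, then $Z_x(t_m)\le F_m$.
\item[(ii)] Let $0\le\ell<\tau$ with $\ell\notin J$, and let $u$ be the smallest element of $J$ above $\ell$. Then
\begin{equation}\label{key}
Z_x(t_\ell)/F_\ell\le e_{u-2}(\ell)+\gamma\,e_u(\ell),
\end{equation}
where the first term on the right is omitted if $u\le2$, and
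\[
\gamma=\begin{cases}\lceil N_\tau\rceil/N_\tau&\text{if }u=\tau,\\ 1+e_\tau(u)/N_\tau&\text{if }u<\tau.\end{cases}
\]
If $u<\tau$ and $(a_\tau/a_u)^{t_u-t_\ell}\ge3$, then \eqref{key} holds with $\gamma=1$.
\end{enumerate}
\end{lemma}

\begin{pf}
All sums over blocks are restricted to $J$. Note that $a_j$ is strictly increasing on $J$.

\emph{Weights.} By Brouwer's fixed point theorem there is $w\in[0,1]^J$ such that
\[
w_j=\max\Bigl\{0,\;1-\sum_{i\ne j}w_ie_i(j)\Bigr\}\qquad(j\in J).
\]
Put $L(t)=\sum_jw_jE_j(t)$. If $w_j>0$ then $L(t_j)=F_j$. Since $E_i(t)=E_i(t_j)a_i^{t-t_j}$, for such $j$ we get
\begin{equation}\label{maxp}
\sum_{i\le j}w_iE_i(t)\le E_j(t)\quad(t\ge t_j),\qquad
\sum_{i\ge j}w_iE_i(t)\le E_j(t)\quad(t\le t_j).
\end{equation}
Now let $j\in J$ be arbitrary. Applying \eqref{maxp} at the nearest index below $j$ with positive weight, if there is one, we see that $\sum_{i<j}w_ie_i(j)<1/2$. In the same way $\sum_{i>j}w_ie_i(j)<1/2$. Hence all weights are positive, $L(t_j)=F_j$ for all $j\in J$, and $w_\tau>1/2$.

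\emph{Rounding.} Let $f$ be the non-increasing right-continuous step function on $[0,\infty)$ that equals $a_j$ on an interval of length $w_jN_j$ for each $j\in J$, and is zero elsewhere. In this proof $0^0=0$, so that $\int f^t=L(t)$ for $t\ge0$. Put
\[
x_i=\Bigl(\int_{i-1}^if^{t_\tau}\Bigr)^{1/t_\tau}\qquad(i=1,2,\dots).
\]
Only finitely many $x_i$ are non-zero. The inequality between power means gives $Z_x(t)\ge L(t)$ for $0<t\le t_\tau$ and $Z_x(t)\le L(t)$ for $t\ge t_\tau$. If $\tau=m-1$, then $L(t_m)\le E_{m-1}(t_m)=F_m$ by \eqref{maxp}. This proves (i).

\emph{Upper bounds.} Put $t=t_\ell$ and $M=\sum_{j\ge u}w_jN_j>0$. Since $x_{i+1}\le f(i)$, we have
\[
Z_x(t)\le S+S',\qquad S=\sum_{0\le i<M}f(i)^t,\qquad S'=\sum_{i\ge M}f(i)^t ,
\]
where $i$ runs through integers. If $u\le2$ then $S'=0$. Otherwise $\ell=u-1$, and every term of $S'$ has $i\ge1$ and $f(i)\le a_{u-2}$. Therefore
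\[
S'\le a_{u-2}^{\,t-t_{u-2}}\sum_{i\ge1}f(i)^{t_{u-2}}\le a_{u-2}^{\,t-t_{u-2}}L(t_{u-2})=E_{u-2}(t).
\]

It remains to show that $S\le\gamma E_u(t)$. Put $W=w_\tau N_\tau$, so that $1/2<W\le N_\tau$. If $u=\tau$, then $S=\lceil W\rceil a_\tau^t\le\lceil N_\tau\rceil a_\tau^t$, as required. If $u<\tau$, put $\kappa=(a_\tau/a_u)^{t_u-t}\ge1$. Using $L(t_u)=F_u$ we get
\begin{align*}
S\le f(0)^t+\int_0^Mf^t&=(1+W)a_\tau^t+\sum_{u\le j<\tau}w_jE_j(t)\\
&\le(1+W)a_\tau^t+a_u^{t-t_u}\bigl(F_u-Wa_\tau^{t_u}\bigr)\\
&=E_u(t)+(1+W-\kappa W)\,a_\tau^t .
\end{align*}
If $\kappa\ge3$, the last term is negative. In any case it is at most $\kappa a_\tau^t=E_u(t)\,e_\tau(u)/N_\tau$.
\end{pf}

Suppose that, for both values of $\tau$, the hypothesis of Lemma \ref{con} holds and the right side of \eqref{key} is always at most $1$. The case $\ell=0$ shows that both vectors have at most $n$ non-zero entries. Each satisfies $Z_x(t_j)\ge F_j$ for $j\in J$ and $Z_x(t_j)\le F_j$ for $j\notin J$, and the two sets $J$ consist of the even and of the odd indices. Hence $F$ is realizable by Lemma \ref{alt}. This is the criterion that we verify in the next two sections.

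\section{JOINT RANGE FOR ARBITRARY ORDERS}

The cost of rounding up a block of size at least $D$ is measured by
\[
\rho(D)=\sup_{N\ge D}\frac{\lceil N\rceil}{N}=\max\Bigl\{\frac{\lceil D\rceil}{D},\;1+\frac1{\lceil D\rceil}\Bigr\}.
\]

\begin{theorem}\label{general}
Let $C,D\ge1$. If
\begin{equation}\label{cond}
\frac1C+\frac1D\le1\qquad\text{and}\qquad C\ge1+\rho(D),
\end{equation}
then $\Pi_n(A;C,D)\subseteq R_n(A)$ for every $n$ and every finite non-empty set $A\subset(0,\infty)\setminus\{1\}$. If \eqref{cond} fails, then for each $k\ge3$ the inclusion fails for some $n$ and some set $A$ of $k$ orders. For $C=D$, condition \eqref{cond} is equivalent to $C\ge7/3$.
\end{theorem}

\begin{pf}
We begin with the last statement. Condition \eqref{cond} forces $C>2$, and $\rho(C)\ge4/3$ for $2<C\le3$, so $C\ge7/3$ is necessary. It is sufficient because $\rho$ is non-increasing and $\rho(7/3)=\max\{9/7,4/3\}=4/3$.

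\emph{Sufficiency.} Assume \eqref{cond}. For $1\le j\le m-2$ choose
\begin{equation}\label{chord}
a_j=(F_{j+1}/F_{j-1})^{1/(t_{j+1}-t_{j-1})},
\end{equation}
which is a weighted geometric mean of $b_j$ and $b_{j+1}$. Then
\[
e_j(j-1)=e_j(j+1)=\frac{F_j}{F_{j-1}^{\lambda_j}F_{j+1}^{1-\lambda_j}}\le\frac1C .
\]
The number $a_{m-1}=b_m$ is at least the value that \eqref{chord} gives for $j=m-1$, so also $e_{m-1}(m-2)\le1/C$. By \eqref{top}, \eqref{decay} and $a_m>a_{m-1}$ we obtain
\begin{align*}
e_j(i)&\le1/C&&\text{for }j\le m-1,\ i\ne j,\ (j,i)\ne(m-1,m),\\
e_m(i)&\le e_m(m-1)\,e_{m-1}(i)\le1/(CD)&&\text{for }i\le m-2 .
\end{align*}
The first bound is strict when $|i-j|\ge2$. Since $C\ge2$, Lemma \ref{con} applies for both values of $\tau$. There are three cases in \eqref{key}.

\begin{description}
\item[Case $u=\tau=m$.] Here $\gamma=1$, and the right side is at most $1/C+1/D\le1$.
\item[Case $u=\tau=m-1$.] Here $\gamma\le\rho(D)$ by \eqref{top}, and the right side is at most $(1+\rho(D))/C\le1$.
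\item[Case $u<\tau$.] For both values of $\tau$ we have $e_\tau(u)/N_\tau\le1/(CD)$. Since $CD\ge2D\ge\lceil D\rceil$, we get $\gamma\le\rho(D)$. Again the right side is at most $(1+\rho(D))/C\le1$.
\end{description}
Hence $F$ is realizable.

\emph{Necessity.} Let $m=k+1$ and assume that \eqref{cond} fails. We choose an index $p\ge2$ and numbers $N,B$ in one of two ways.
\begin{enumerate}
\item[(a)] If $1/C+1/D>1$, put $p=m-1$, $N=1$ and $B=D$.
\item[(b)] Otherwise $C<1+\rho(D)$. Put $p=m-2$. Choose $N\ge D$ with $(C-1)N<\lceil N\rceil$, and then $B>CN$ with $(C-1)B<C\lceil N\rceil$.
\end{enumerate}
Put $K=\lceil N\rceil$. In both cases $C(1-K/B)<1$. We can therefore choose $\eta\in(0,1)$ and an integer $s\ge p$ such that
\begin{equation}\label{gap}
\omega:=C\max\{0,\,1-\eta K/B\}^{1-\lambda}<1,\qquad\text{where }\lambda=\frac1{s-p+2}.
\end{equation}
Let $t_j=j$ for $j\le p-2$, $t_{p-1}=s-1$ and $t_p=s$. Then $\lambda_{p-1}=\lambda$. Choose an integer $t_{p+1}>s$ with
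\begin{equation}\label{far}
B\,\eta^{(t_{p+1}-s)/s}<N-K+1 .
\end{equation}
In case (b) one exponent remains, and we choose the integer $t_m$ so large that $B^{\lambda_{m-1}}\ge CN$. Put
\[
F_m=1,\qquad F_{p+1}=N,\qquad F_p=B,\qquad F_{p-1}=T .
\]
For $j=p-2,\dots,0$ in turn, let $F_j$ be the least positive integer for which \eqref{L} holds at the index $j+1$. For large $T$ all of \eqref{L} and \eqref{N} hold, and
\[
F_{p-2}^{\lambda}B^{1-\lambda}=(1+o(1))\,CT\qquad(T\to\infty).
\]

Suppose that $x$ realizes $F$. Since $F_m=1$, all entries are at most $1$. Call $x_i$ \emph{large} if $x_i^s\ge\eta$. There are at most $B/\eta$ large entries. By \eqref{far} the other entries contribute less than $N-K+1$ to $Z_x(t_{p+1})=N$, so there are at least $K$ large entries. Deleting the large entries leaves a vector $x'$ with
\[
Z_{x'}(t_{p-2})\le F_{p-2},\qquad Z_{x'}(t_{p-1})\ge T-B/\eta,\qquad Z_{x'}(t_p)\le B-\eta K .
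\]
Lyapunov's inequality for $x'$ now gives $T-B/\eta\le(1+o(1))\,\omega T$. By \eqref{gap} this is false for large $T$. Thus $F$ is not realizable, and after normalization it gives a point of $\Pi_n(A;C,D)\setminus R_n(A)$ with $|A|=k$.
\end{pf}

For $k\ge4$ we have $p\ge3$ in these examples. Their orders are then integers and the argument does not use $F_0$, so they are not realized on any finite alphabet.

The examples also explain the number $7/3$. If $N$ is slightly above $3$, then four large entries are forced. They use up about $4$ of the power sum $B\approx3C$, and the small entries need another $B/C\approx3$. This requires $3C\ge7$. The obstruction first appears with three orders.

\begin{theorem}\label{two}
Let $C\ge1$. The inclusion $\Pi_n(A;C,C)\subseteq R_n(A)$ holds for all $n$ and all sets $A$ of two orders if and only if $C\ge2$.
\end{theorem}

\begin{pf}
Here $m=3$. Example (a) is available for $m=3$ and excludes $C<2$. For $C=D=2$ the bounds on $e_j(i)$ and $\gamma$ in the previous proof remain valid. If $u=3$, the right side of \eqref{key} is at most $1/2+1/2$. If $u\le2$, its first term is absent and it is at most $\rho(2)/2=3/4$.
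\end{pf}

\section{JOINT RANGE FOR CONSECUTIVE INTEGER ORDERS}

For equally spaced exponents the last statement of Lemma \ref{con} applies, and we can find the best constant for each $m$. It increases with $m$ towards $2$, so a margin of one bit is always enough.

\begin{theorem}\label{integer}
Let $m\ge3$, $A=\{2,\dots,m\}$ and $C\ge1$. Then $\Pi_n(A;C,C)\subseteq R_n(A)$ for all $n$ if and only if
\[
C\ge2\cos\frac{\pi}{2\lceil m/2\rceil+1}.
\]
\end{theorem}

\begin{pf}
Now $t_j=j$ and $b_j=F_j/F_{j-1}$. The inequalities \eqref{L} and \eqref{N} become
\[
b_{j+1}\ge C^2b_j\quad(1\le j\le m-1),\qquad a_m\ge Cb_m .
\]
Put $r=\lceil m/2\rceil-1$, $\theta=\pi/(2r+3)$ and $c_i=\cos\bigl((i-\frac12)\theta\bigr)$. Then $c_0,\dots,c_{r+1}$ are positive and
\begin{equation}\label{rec}
c_0=c_1,\qquad c_{r+2}=0,\qquad c_{i-1}+c_{i+1}=2c_i\cos\theta .
\end{equation}

\emph{Sufficiency.} We may assume that $C=2\cos\theta$. Then $1.6<C<2$, so $C^2>2$, $C^3>3$ and $\rho(C)=3/2<C$. Put $v_i=c_i/(Cc_{i+1})$ for $0\le i\le r$. By \eqref{rec} we have $1-v_i=c_{i+2}/(Cc_{i+1})$, and hence
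\[
0<v_i\le1,\qquad v_0=1/C,\qquad (1-v_{i-1})\,v_i=C^{-2}\quad(1\le i\le r).
\]
Let $\tau\in\{m-1,m\}$. The elements of $J$ have the form $j=\tau-2i$ with $0\le i\le r$. For $i\ge1$ choose $a_j=b_j/v_i$. Then
\begin{equation}\label{share}
e_j(j-1)=v_i,\qquad e_j(j+1)=\frac{a_j}{b_{j+1}}\le\frac1{C^2v_i}=1-v_{i-1},
\end{equation}
and in particular $a_j\in[b_j,b_{j+1}]$. By \eqref{decay} we have $e_j(j')\le C^{-2}<1/2$ for distinct $j,j'\in J$, so Lemma \ref{con} applies.

Let $u=\tau-2i$ in \eqref{key}. We claim that $\gamma e_u(\ell)\le v_i$. If $u=\tau=m$, this follows from \eqref{top}. If $u=\tau=m-1$, then $\gamma e_u(\ell)\le\rho(C)\,b_{m-1}/b_m\le1/C$. If $u<\tau$, then $a_\tau\ge Cb_\tau\ge C^3b_{\tau-1}\ge C^3a_u$. We may then take $\gamma=1$, and the claim follows from \eqref{share}. The term $e_{u-2}(\ell)$, if present, has $\ell=u-1$ and is at most $1-v_i$ by \eqref{share}. So the right side of \eqref{key} is at most $1$, and $F$ is realizable.

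\emph{Necessity.} Let $C<2\cos\theta$. As in the extremal Hankel matrices of \cite{KV}, we let tight and very loose inequalities alternate. For $T\ge C^2$ define $F$ by $F_m=1$, $b_m=1/C$ and
\[
\frac{b_{j+1}}{b_j}=\begin{cases}T&\text{if $m-j$ is odd},\\ C^2&\text{if $m-j$ is even}\end{cases}\qquad(1\le j\le m-1).
\]
Then round $F_0$ up to an integer $n$. This preserves \eqref{L} and \eqref{N}, and changes $F_0$ by a factor that tends to $1$ as $T\to\infty$.

Suppose that $x\in[0,\infty)^n$ realizes $F$. All its entries are at most $1$. Put $\varepsilon=m-1-2r\in\{0,1\}$. The polynomial
\[
Q(\xi)=\xi^{\varepsilon}(1-\xi)\Bigl(\sum_{i=0}^r\frac{(-1)^ic_{i+1}}{\sqrt{F_{m-1-2i}}}\,\xi^{r-i}\Bigr)^2
\]
has degree $m$ and is non-negative on $[0,1]$. Summing it over all $n$ entries gives
\begin{equation}\label{quad}
0\le\sum_{i,k=0}^r(-1)^{i+k}c_{i+1}c_{k+1}\,\frac{(1-b_{j+1})F_j}{\sqrt{F_{j-d}F_{j+d}}},\qquad j=m-1-i-k,\quad d=|i-k| .
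\end{equation}
Let $T\to\infty$. The factor $1-b_{j+1}$ equals $1-1/C$ for $i=k=0$ and tends to $1$ otherwise. Moreover
\[
\frac{F_j^2}{F_{j-d}F_{j+d}}=\prod_{\nu=1}^{d}\frac{b_{j+1-\nu}}{b_{j+\nu}} .
\]
This equals $1$ for $d=0$. It tends to $C^{-2}$ for $d=1$, because $m-j$ is then even. For $d\ge2$ it is at most $b_{j-1}/b_{j+2}\le1/T$. By \eqref{rec}, the right side of \eqref{quad} therefore tends to
\[
\sum_{i=1}^{r+1}c_i^2-\frac{c_1^2}{C}-\frac2C\sum_{i=1}^rc_ic_{i+1}=\Bigl(1-\frac{2\cos\theta}{C}\Bigr)\sum_{i=1}^{r+1}c_i^2<0 .
\]
Hence $F$ is not realizable when $T$ is large.
\end{pf}

For $m=3$ the constant is the golden ratio $\varphi$. The theorem then says that there is a distribution on $n$ points with $H_2=h_2$ and $H_3=h_3$ whenever
\[
\min\Bigl\{\tfrac12(\log n-h_2),\ \ h_2-h_3,\ \ \tfrac43h_3-h_2\Bigr\}\ge\log\varphi .
\]

\section{DISCUSSION}\label{disc}

Our theorems place the tight bounds of \cite{H}, and their analogues for more orders, between explicit linear expressions. As an example let $m\ge4$, and suppose that $n,h_2,\dots,h_{m-1}$ satisfy \eqref{L} with $C=2$ for $1\le j\le m-2$. Theorem \ref{outer} confines $H_m$ to the interval $[h^-,h^+]$, where
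\[
h^-=\frac{m(m-2)}{(m-1)^2}\,h_{m-1},\qquad h^+=\frac{2(m-2)h_{m-1}-(m-3)h_{m-2}}{m-1}.
\]
By Theorem \ref{integer}, every $h_m$ with
\[
h^-+\frac{m\log2}{(m-1)^2}\le h_m\le h^+-\frac{2\log2}{m-1}
\]
is attained together with $h_2,\dots,h_{m-1}$ by a distribution on $n$ points.

The excess of $7/3$ over $2$ is due to discreteness. Suppose that positive numbers $F_0,\dots,F_m$ satisfy \eqref{L} with some $C>2$, and choose $D$ so large that \eqref{cond} holds. If $\Lambda$ is large and $\Lambda F_0$ is an integer, then $\Lambda F$ also satisfies \eqref{N}, so it is realized by a vector $x$. The measure $\Lambda^{-1}\sum_i\delta_{x_i}$ has mass $F_0$ and moments $F_j$ of exponents $t_j$. Apart from the endpoint $C=2$, this extends the moment criterion of \cite{KV} to finite sequences with arbitrarily spaced real exponents.

There are two limitations. First, the $m$ linear forms in \eqref{L} and \eqref{N} are independent, so in the variables $(\log n,h)$ the inner polyhedron is a translate of the outer cone, and its slices for small $n$ are empty. For $A=\{2,\dots,m\}$ the identity $n=(a_m/b_m)^m\prod_{j=1}^{m-1}(b_{j+1}/b_j)^j$ shows that $\Pi_n(A;C,C)$ is non-empty exactly when $n\ge C^{m^2}$. For smaller alphabets, and near the faces of the cone, the exact parametrization is still needed.

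Second, although the orders may be arbitrarily close to $1$, the Shannon entropy $H_1$ cannot be included with a constant margin. For any $c>0$ and large $n$, the values $h_1=\log n-c$ and $h_2=c$ satisfy each of the inequalities $\log n\ge h_1\ge h_2\ge0$ with margin at least $c$. But $H_2(P)=c$ implies $\max_ip_i\ge e^{-c}$. Hence $H_1(P)\le\log2+(1-e^{-c})\log n$, which is less than $h_1$ for large $n$.

\end{document}
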